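# Learning to Bid under a Budget with Censored Prices: Near-Optimal Regret for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder with budget $\rho T$ takes part in $T$ second-price auctions. Values and prices are i.i.d. from an unknown law, and a price is revealed only when the bidder wins. Regret $O(\sqrt T)$ is known for this problem, while faster rates have required a non-degenerate instance, uncensored prices, or a known law. We determine the achievable regret for every law, up to a factor $\log^2T$. It is governed by one quantity $\Omega_T$, built from the Bregman divergence of the expected surplus. A single algorithm has regret $O((1+\Omega_T)\log^2T)$ against the hindsight optimum. Whenever $\rho$ is below the mean price, regret of order $\Omega_T$ is unavoidable in two senses: for a learner who sees all prices, on a slight reweighting of the law, and for a bidder who knows the law, at a nearby budget. For prices on a finite grid, we obtain regret bounded uniformly in the horizon and the budget, with no exploration.

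## 1 Introduction

### 1.1 Budgets and censored prices

A budget makes a bidder's value dynamic. Money spent now cannot be spent later, so the right bid depends on a shadow price of the budget. That shadow price depends on the competition, which the bidder sees only by outbidding it.

Amin, Kearns, Key and Schwaighofer [2] formulated this censored learning problem, and regret $O(\sqrt T)$ is known for it [3, 4, 5]. A bidder who knows the law can do much better. Depending on the law, the regret can be bounded, logarithmic, or any power of $T$ below $1/2$ [6, 7, 9, 10]. Which of these rates survive when the law is unknown and prices are censored? To our knowledge, this has been open outside non-degenerate instances.

The hard instances have gaps. Suppose that prices form a cheap cluster and an expensive one, and that the budget is just enough for the cheap cluster. Small fluctuations then move the shadow price by a constant. Learning the expensive cluster requires buying from it, and each such purchase can be a costly mistake.

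### 1.2 Contributions

Our starting point is the work of Heymann and Sakhi [1] on a bidder without a budget, whose value depends on the time since the last win. They show that the competition matters only up to the largest bid one would place (*extension invariance*), that a wrong bid costs a Bregman divergence, and that biased plug-in estimates can replace exploration. We carry these ideas over to budgets.

- **Finite price grids.** In the model of [2, 3], a biased plug-in rule that looks only below its own bid has regret $O(1)$, uniformly in budget and horizon (Theorem 5.1).
- **Every law.** In general our rule also needs a thin layer of the law above its bid. Only the *relative* masses in this layer matter, and they can be learned for $O(\log T)$ extra spend per scale. This gives regret $O((1+\Omega_T)\log^2T)$ with no assumption on the law (Theorem 5.2).
- **Matching lower bounds.** Neither uncensored prices nor knowledge of the law removes the term $\Omega_T$ (Theorems 5.3 and 5.4).

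For unit values, the table compares bounds under censoring that remain valid at degenerate budget rates.

| Price law | Best earlier bound known to us | This paper |
|---|---|---|
| Finite grid | $O(\sqrt T)$ | $O(1)$ |
| Density bounded below on finitely many intervals | $O(\sqrt T)$ | $O(\log^2T)$ |
| Density vanishing to order $\beta$ at a gap | $O(\sqrt T)$ | $\widetilde\Theta(T^{\beta/(2+2\beta)})$ |

## 2 Related Work

Amin et al. [2] consider unit values and integer prices, and propose to plan with the Kaplan–Meier estimate. Tran-Thanh et al. [3] prove $O(\sqrt T)$ regret for plug-in rules of this type. Pacing and dual descent attain the same rate for general values, using only the realized spend [4, 5]. First-price auctions with a budget and one-sided feedback are studied in [15].

With a known law, our problem is the online stochastic knapsack. Lueker [6] obtains logarithmic regret under regularity assumptions; see also Bray [9]. Arlotto and Gurvich [7] and Vera and Banerjee [8] obtain bounded regret for finitely many types. For the multisecretary problem, Besbes, Kanoria and Kumar [10] identify the exponents $\beta/(2+2\beta)$ for classes of laws with gaps. Jiang, Ma and Zhang [11] obtain $O(\log^2T)$ for degenerate network problems.

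With an unknown law, Li and Ye [12] obtain nearly logarithmic regret from uncensored samples under non-degeneracy. Gao et al. [13] beat $\sqrt T$ with first-order methods under an error-bound condition on the dual. Li, Wang and Zhang [14] allow degeneracy for finitely many types, all of them observed.

Besides [1], we borrow three ideas. The round-by-round comparison with hindsight is the compensated coupling of [8]. Algorithm 1 is a censored relative of the budget-ratio policy of [7]. Our midpoint rule is a distribution-free form of the principle in [10] that a threshold should be moved into a nearby gap.

## 3 Setting

### 3.1 Budgeted auctions

In round $t\le T$, a pair $(v_t,p_t)$ is drawn independently from a law $F$ on $[0,1]\times(0,1]$. The value $v_t$ and the price $p_t$ may be dependent. The bidder sees $v_t$ and bids at most the remaining budget $B_t$, where $B_1=B$.

If the bid is at least $p_t$, the bidder wins, observes and pays $p_t$, and earns $v_t-\alpha p_t$. Otherwise $p_t$ stays hidden. The known constant $\alpha\in[0,1]$ covers value maximization ($\alpha=0$) and utility maximization ($\alpha=1$). We call $R_t=v_t/p_t-\alpha$ the *return*, so that the reward of a win is $p_tR_t\in[-1,1]$. We write $y_t$ for the indicator of a win.

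The fractional hindsight optimum from round $t$ is
$$H_t(B)=\max\Big\{\sum_{i\ge t}z_ip_iR_i:\ z_i\in[0,1],\ \sum_{i\ge t}z_ip_i\le B\Big\}.$$
Let $V^\star$ be the best expected reward of an online bidder who knows $F$. Define
$$\mathrm{Regret}=\mathbb E H_1(B)-\mathbb E\sum_ty_tp_tR_t,\qquad \mathrm{Gap}=\mathbb EH_1(B)-V^\star .$$
The regret against the informed online bidder is $\mathrm{Regret}^{\rm on}=\mathrm{Regret}-\mathrm{Gap}\le\mathrm{Regret}$.

The value $V^\star$ does not increase if the bidder sees $p_t$ before deciding. Indeed, by backward induction, the Bellman value of that relaxed problem is nondecreasing and right-continuous in the budget. The prices worth accepting therefore form an interval $(0,\bar p]$, and bidding $\bar p$ implements the decision.

Except in Section 5.1, $B=\rho T$ with $\rho\in(0,1]$ and $T\ge3$.

### 3.2 Preliminaries: multipliers and the loss of a round

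*Playing the multiplier* $\mu>0$ means bidding $\min\{v_t/(\alpha+\mu),B_t\}$. If $B_t\ge1$, this wins exactly when $R_t\ge\mu$. The mean spend is then
$$S(\mu)=\mathbb E[p\,\mathbf 1\{R\ge\mu\}].$$
The function $S$ is nonincreasing and left-continuous, and $S(\mu)\le\min\{1,1/\mu\}$.

It is convenient to let the bidder discard money. *Playing $0$* means playing $1/T$ and then writing off enough budget to make the round's outlay exactly $2$. Accordingly we set $S(0)=2$. The shadow price at spend rate $x\in(0,2]$ is
$$\lambda(x)=\max\{\mu\ge0:S(\mu)\ge x\}\le 1/x .$$

The loss of round $t$ is $\ell_t=H_t(B_t)-y_tp_tR_t-H_{t+1}(B_{t+1})$, and $\mathrm{Regret}=\mathbb E\sum_t\ell_t$. The function $H_{t+1}$ is concave and nondecreasing. Since the hindsight optimum buys in decreasing order of return, for every $\theta>0$ the slope of $H_{t+1}$ is
$$\ge\theta\ \text{ to the left of }\sum_{i>t}p_i\mathbf 1\{R_i\ge\theta\},\qquad \le\theta\ \text{ to the right of }\sum_{i>t}p_i\mathbf 1\{R_i>\theta\}.\tag{1}$$

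**Lemma 3.1 (Loss of a round).** Suppose that $B_t\ge1$, that the slopes of $H_{t+1}$ on $(B_t-1,B_t)$ lie in $[a,b]$, and that $\mu>0$ is played. Then
$$\ell_t\le p_t\big[(b-R_t)^+\mathbf 1\{R_t\ge\mu\}+(R_t-a)^+\mathbf 1\{R_t<\mu\}\big].$$
For $\mu=(a+b)/2$ the bound equals $p_t\psi_{a,b}(R_t)$, where $\psi_{a,b}(r)=(\min\{r-a,b-r\})^+$.

**Proof:** See Appendix A.

## 4 Learning tools

### 4.1 The modulus

Let $f(\mu)=\mathbb E[p(R-\mu)^+]$ be the expected surplus at shadow price $\mu$. For $0\le a\le b$, set
$$\Psi(a,b)=\mathbb E[p\,\psi_{a,b}(R)]=f(a)+f(b)-2f\big(\tfrac{a+b}2\big).$$
This is the sum of the Bregman divergences of $f$ from the midpoint to the two endpoints. For $0<d\le\rho/2$, define
$$\omega(d)=\Psi\big(\lambda(\rho+d),\lambda(\rho-d)\big),\qquad \Omega_T=\sup\Big\{\frac{\omega(d)}{d^2}:\ \sqrt{\tfrac{\log T}T}\le d\le\frac\rho2\Big\},$$
with $\sup\emptyset=0$. Note that $\omega\le1$. Since $\{x:\lambda(x)\ge\theta\}=(0,S(\theta)]$ for $\theta>0$, we also have
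$$\omega(d)=\int_{\rho-d}^{\rho+d}\min\{\lambda(\rho-d)-\lambda(x),\ \lambda(x)-\lambda(\rho+d)\}\,dx.\tag{2}$$

**Remark.** An uncertainty $d$ about the spend rate lasts about $d^{-2}$ rounds and costs $\omega(d)$ per round. By (2), a single jump of $\lambda$ is harmless. The cost comes from returns that are far from both ends of the window.

### 4.2 What has to be known

Put $L=\log T$ and $h=1/T$. Let $\mathcal G=\{0,h,2h,\dots,\bar\lambda\}$ with $\bar\lambda=h\lceil2T/\rho\rceil$, so that $S(\bar\lambda)\le\rho/2$. Write $[\cdot]_d$ for the projection onto $[\rho-d,\rho+d]$.

For $d\le\rho/2$, a *$d$-sketch* is a function $\hat s$ on $\mathcal G$ such that $|\hat s(\mu)-[S(\mu)]_d|\le d/100$ for all $\mu\in\mathcal G$. Its *bracket* at target $x$ and width $w$ is
$$a=\max\{\mu\in\mathcal G:\hat s(\mu)\ge x+w\},\qquad b=\min\{\mu\in\mathcal G:\hat s(\mu)\le x-w\}.$$

The next result plays the role of extension invariance. The projection erases the spend curve outside the window, and the guarantee holds however the curve continues there.

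**Theorem 4.1 (A sketch suffices).** Let $\hat s$ be a $d$-sketch, let $w\ge d/25$, and suppose $|x-\rho|+w\le3d/4$. Then the bracket is well defined, and:

1. $S(a)\ge x+3w/4$ and $S(b)\le x-3w/4$; in particular $a<b$.
2. Every $\mu\in[a+h,b-h]$ satisfies $|S(\mu)-x|\le5w/4$ and $|S(\mu)-\rho|<d$.
3. $\Psi(a,b)\le\omega(d)+h$.

**Proof:** See Appendix A.

We turn a bracket into bids as follows.

> **Pace$(\hat s,x,w,n)$.** Compute the bracket $(a,b)$. For $n$ rounds:
> - If $b-a>h$, play $(a+b)/2$.
> - If $b-a=h$, play $a$ when the outlay so far in this call is at most $x$ times the number of rounds so far in this call. Otherwise play $b$.

### 4.3 Plug-in estimator

Let $K=K_0/\rho$, where $K_0$ is a large absolute constant. Set $n(d)=\lceil KL/d^2\rceil$ and $m(d)=\lceil KL/d\rceil$. In this section and in Algorithm 2, $T$ exceeds a constant depending only on $\rho$. For smaller $T$, Theorem 5.2 holds by not bidding.

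> **Refine$(\hat s,d)$.**
> 1. Run Pace$(\hat s,\rho,3d/2,n(d))$, and let $(a,b)$ be its bracket.
> 2. If $b-a>h$, play $a+h$ for $m(d)$ *probing* rounds.
> 3. Return the function on $\mathcal G$ that equals $\rho+d$ for $\mu\le a$, equals $\rho-d$ for $\mu\ge b$, and otherwise equals
> $$\Big[\operatorname{mean}_{\text{step 1}}\big(p\,\mathbf 1\{R\ge b-h\}\big)+\operatorname{mean}_{\text{step 2}}\big(p\,\mathbf 1\{\mu\le R<b-h\}\big)\Big]_d .$$

**Proposition 4.2 (Concentration).** Suppose that $\hat s$ is a $2d$-sketch and that the budget is sure to stay above $2$ during the call. Then Refine uses only observed prices, and it returns a $d$-sketch with probability at least $1-T^{-2}$.

**Proof:** See Appendix A.

**Remark.** The first mean needs about $d^{-2}$ samples, but it lies below the bid that the bidder places anyway. The second requires overbidding, but its variance is $O(d)$, so about $d^{-1}$ samples suffice. Each probe spends $O(d)$ extra on average, so probing costs only $O(\log T)$ per scale.

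## 5 Learning algorithms

### 5.1 Bounded regret without exploration

Take $v\equiv1$ and $\alpha=0$, with prices in a known set $0<\pi_1<\dots<\pi_I\le1$. Up to scaling, this is the model of [2, 3]. The probabilities $q_k$ of the prices are unknown and may vanish. Let $c_k=\mathbb E[p\,\mathbf 1\{p\le\pi_k\}]$ and $\nu=\min\{\pi_kq_k:q_k>0\}$.

> **Algorithm 1.** In round $t<T$, put $n=T-t$. Let $N_k$ count the past rounds with bid at least $\pi_k$, and let $\hat c_k$ be the mean of $p\,\mathbf 1\{p\le\pi_k\}$ over them. Set $u_k=\hat c_k+N_k^{-1/4}$, with $u_k=\infty$ if $N_k=0$.
>
> Let $k$ be the least index with $u_k+n^{-1/4}\ge B_t/n$, or $k=I$ if there is none. Bid $\min\{\pi_k,B_t\}$. In round $T$, bid $B_T$.

**Theorem 5.1.** There is an absolute constant $C$ such that, for all $B$ and $T$, Algorithm 1 has $\mathrm{Regret}\le CI/(\pi_1\nu^4)$.

**Proof:** See Appendix B.

The bid $\pi_k$ depends only on $u_1,\dots,u_k$, and placing it gives a new sample for each of them. So every estimate that causes a mistake is updated by that mistake. This is a finite-time form of the self-confirmation argument of [1].

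### 5.2 An algorithm for every law

Let $d_j=2^{-j-1}\rho$ and $d_*=K\sqrt{L/T}$. Let $J$ be the largest index with $d_J\ge d_*$.

> **Algorithm 2.**
>
> *Learning stage.* Play $h$ for $n(d_0)$ rounds. Set $\hat s_0(0)=\rho+d_0$, and $\hat s_0(\mu)=[\operatorname{mean}(p\,\mathbf 1\{R\ge\mu\})]_{d_0}$ for $\mu\ge h$. For $j=1,\dots,J$, set $\hat s_j=\text{Refine}(\hat s_{j-1},d_j)$.
>
> *Spending stage.* Repeat the following block. With $N$ rounds left, put $x=B_t/N$ and $w=K\sqrt{L/N}$. If $10w>d_0$, stop bidding. Otherwise choose $j$ with $10w\le d_j<20w$ and run Pace$(\hat s_j,x,w,\lfloor N/10\rfloor)$.
>
> If a bracket is ever undefined or has $a\ge b$, stop bidding.

The chosen index satisfies $j\le J$ because $w\ge d_*$. The spending stage therefore reuses the stored sketches, from fine to coarse.

**Theorem 5.2.** There is a constant $C$, depending only on $\rho$, such that for every law $F$, Algorithm 2 satisfies
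$$\mathrm{Regret}\le C\log T\Big(\log T+\sum_{j=0}^J\frac{\omega(d_j)}{d_j^2}\Big).$$
In particular, $\mathrm{Regret}=O\big((1+\Omega_T)\log^2T\big)$.

**Proof:** See Appendix C.

### 5.3 Lower bounds

Assume that $\mathbb E[p]\ge\rho+\eta$ for some $\eta>0$. In this subsection $c,C>0$ depend only on $\rho$ and $\eta$, and
$$\sqrt{\log T/T}\le d\le\rho\eta/32.$$

The first bound holds against the weaker, online benchmark, and for learners with uncensored feedback.

**Theorem 5.3 (Unknown law).** There are laws $F_+$ and $F_-$, whose densities with respect to $F$ lie within $16d/(\rho\eta)$ of $1$, with the following property. Every algorithm, even one that sees each price before deciding, has
$$\max_{\pm}\ \mathrm{Regret}^{\rm on}(F_\pm)\ge c\,\omega(d)/d^2-C .$$

**Theorem 5.4 (Known law).** There is a rate $\rho'\in[\rho-d,\rho+d]$ such that, under $F$ and with budget $\rho'T$,
$$\mathrm{Gap}\ge c\,\omega(d)/d^2-C .$$

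**Proofs:** See Appendix D.

**Corollary 5.5.** Fix $\delta>0$. Let $M_T$ be either of the following:

- the minimax value of $\mathrm{Regret}^{\rm on}$, with uncensored prices, over laws whose density with respect to $F$ lies in $[1-\delta,1+\delta]$;
- the supremum of $\mathrm{Gap}$ under $F$ over budget rates within $\delta$ of $\rho$.

Then Algorithm 2 has $\mathrm{Regret}\le C'(1+M_T)\log^2T$ under $F$, where $C'$ depends only on $\rho$, $\eta$ and $\delta$.

*Proof.* Scales $d$ above a constant contribute $O(1)$ to $\Omega_T$, since $\omega\le1$. The remaining scales are covered by Theorem 5.3 or 5.4. Hence $\Omega_T=O(1+M_T)$, and Theorem 5.2 applies. ∎

### 5.4 Piecewise regular laws

**Corollary 5.6.** Suppose that, near $\rho$, the function $\lambda$ is $\gamma$-Hölder between finitely many breakpoints, at which it may jump. Then Algorithm 2 has regret $O(\log^2T)$ if $\gamma=1$, and $O\big(T^{(1-\gamma)/2}(\log T)^{(1+\gamma)/2}\big)$ if $0<\gamma<1$.

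*Proof.* For small $d$, the window in (2) contains at most one breakpoint. Every other point of the window lies in the same piece as one of its endpoints. Hence $\omega(d)=O(d^{1+\gamma})$, and we sum over $j$ in Theorem 5.2. ∎

For unit values, the case $\gamma=1$ covers every price law that consists of finitely many atoms and a density supported and bounded below on finitely many intervals.

The exponent is sharp. Take $v\equiv1$, $\alpha=0$, and a price density on $[\frac14,\frac12]\cup[\frac34,1]$ proportional to $\operatorname{dist}(p,[\frac12,\frac34])^\beta$. Let $\rho=\mathbb E[p\,\mathbf 1\{p\le\frac12\}]$. Then $\lambda$ jumps at $\rho$. On each side, its distance to the one-sided limit is asymptotic to a multiple of $|x-\rho|^\gamma$, with $\gamma=1/(1+\beta)$. By (2), $\omega(d)\asymp d^{1+\gamma}$, and so $\Omega_T\asymp(T/\log T)^{\beta/(2+2\beta)}$.

## 6 Limitations and Future Work

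Our general bounds match only up to a factor $\log^2T$. In the worst case $\omega(d)=O(d)$, and Theorem 5.2 gives $O(\sqrt{T\log T})$, slightly more than dual descent. The lower bounds are local: they allow a small change in the law or in the budget. We have not optimized constants or run experiments.

Natural next cases are budgets of order $o(T)$ for general laws, several constraints at once, and a budget combined with the recency-dependent values of [1].

## References

[1] B. Heymann, O. Sakhi. Learning to bid in repeated second-price auctions with dynamic values and aggregated feedback. arXiv:2605.28133, 2026.

[2] K. Amin, M. Kearns, P. Key, A. Schwaighofer. Budget optimization for sponsored search: censored learning in MDPs. UAI, 2012.

[3] L. Tran-Thanh, L. Stavrogiannis, V. Naroditskiy, V. Robu, N. R. Jennings, P. Key. Efficient regret bounds for online bid optimisation in budget-limited sponsored search auctions. UAI, 2014.

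[4] S. Balseiro, Y. Gur. Learning in repeated auctions with budgets: regret minimization and equilibrium. *Management Science*, 2019.

[5] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: dual mirror descent for online allocation problems. *Operations Research*, 2023.

[6] G. Lueker. Average-case analysis of off-line and on-line knapsack problems. *Journal of Algorithms*, 1998.

[7] A. Arlotto, I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 2019.

[8] A. Vera, S. Banerjee. The Bayesian prophet: a low-regret framework for online decision making. *Management Science*, 2021.

[9] R. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*, 2025.

[10] O. Besbes, Y. Kanoria, A. Kumar. Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. *Operations Research*, 2025.

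[11] J. Jiang, W. Ma, J. Zhang. Degeneracy is OK: logarithmic regret for network revenue management with indiscrete distributions. *Operations Research*, 2025.

[12] X. Li, Y. Ye. Online linear programming: dual convergence, new algorithms, and regret bounds. *Operations Research*, 2022.

[13] W. Gao et al. Beyond $O(\sqrt T)$ regret: decoupling learning and decision-making in online linear programming. Preprint, 2025.

[14] G. Li, Z. Wang, J. Zhang. Infrequent resolving algorithm for online linear programming. Preprint, 2024.

[15] Z. Fu, J. Jiang, Y. Wang, Y. Zhou. Online bidding for contextual first-price auctions with budgets under one-sided information feedback. arXiv:2603.07207, 2026.

## Appendix Outline

- A. Proofs on the learning tools
- B. Analysis of Algorithm 1
- C. Analysis of Algorithm 2
- D. Analysis of the lower bounds

## A Proofs on the learning tools

**Proof of Lemma 3.1.** Since $B_t\ge p_t$,
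$$H_t(B_t)=\max_{z\in[0,1]}\{zp_tR_t+H_{t+1}(B_t-zp_t)\}.$$
If the bidder won, lowering $z$ from $1$ gives up $(1-z)p_tR_t$ and gains at most $(1-z)p_tb$. If the bidder lost, raising $z$ from $0$ gains $zp_tR_t$ and gives up at least $zp_ta$. ∎

**Proof of Theorem 4.1.** Put $e=d/100\le w/4$. We have $\hat s(0)\ge\rho+d-e\ge x+w$ and $\hat s(\bar\lambda)\le\rho-d+e\le x-w$. Hence $a$ and $b$ exist.

*Item 1.* We have $[S(a)]_d\ge x+w-e>\rho-d$, so $S(a)\ge[S(a)]_d\ge x+3w/4$. The bound for $b$ is symmetric.

*Item 2.* A grid point $\mu$ strictly between $a$ and $b$ has $|\hat s(\mu)-x|<w$. Thus $[S(\mu)]_d$ is within $w+e$ of $x$, and within $3d/4+e<d$ of $\rho$. The projection is therefore inactive, and both bounds hold at $\mu$. Monotonicity of $S$ extends them to all of $[a+h,b-h]$.

*Item 3.* If $b-a=h$, then $\Psi(a,b)\le h$. Otherwise, item 2 gives $\lambda(\rho+d)\le a+h\le b-h\le\lambda(\rho-d)$. The claim follows from $\psi_{a,b}\le\psi_{a+h,b-h}+h$, since $\psi$ increases with the interval. ∎

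**Proof of Proposition 4.2.** Apply Theorem 4.1 at scale $2d$, with $x=\rho$ and $w=3d/2$. Item 1 gives $S(a)\ge\rho+d$ and $S(b)\le\rho-d$. So the output equals $[S]_d$ outside $(a,b)$.

Suppose $(a,b)$ contains a grid point $\mu$. Step 1 plays $(a+b)/2\le b-h$, and step 2 plays $a+h\le\mu$. Every nonzero term in the two means therefore comes from a win and is observed.

The first mean averages $n(d)$ i.i.d. variables in $[0,1]$ with expectation $S(b-h)$. The second averages $m(d)$ i.i.d. variables in $[0,1]$ with expectation $S(\mu)-S(b-h)$. By item 2 this expectation is at most $4d$, and hence so is the variance.

Apply Hoeffding's inequality to the first mean and Bernstein's inequality to the second. Each errs by more than $d/200$ with probability at most $2e^{-cKL}$, for an absolute $c>0$. Since $|\mathcal G|\le T^2$ and projection is a contraction, a union bound finishes the proof for large $K_0$. ∎

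## B Analysis of Algorithm 1

From the first round in which $B_t<1$ or $t=T$, the remaining losses sum to at most $H_t(B_t)\le1/\pi_1$. Consider the earlier rounds. Each loses at most $1/\pi_1$, by Lemma 3.1 with $a=0$ and $b=1/\pi_1$.

In round $t$, let $A_k=n^{-1}\sum_{i>t}p_i\mathbf 1\{p_i\le\pi_k\}$. Call the round *exceptional* if, for some $k$, one of the following holds:

- the bid is at least $\pi_k$ and $u_k\notin[c_k,\ c_k+\nu/2]$;
- $A_k>c_k+n^{-1/4}-1/n$, or $A_k<c_k-\nu/2+n^{-1/4}$.

Bids are chosen before prices are seen, so the successive samples behind $\hat c_k$ are i.i.d. with mean $c_k$. Every round of the first kind increases $N_k$. By Hoeffding's inequality, the expected number of such rounds for a given $k$ is at most
$$1+(4/\nu)^4+\sum_{N\ge1}\big(e^{-2\sqrt N}+e^{-N\nu^2/8}\big)=O(\nu^{-4}).$$
Summing Hoeffding's bound over $n$ gives the same order for the second kind. So there are $O(I\nu^{-4})$ exceptional rounds in expectation.

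Now take a non-exceptional round with bid $\pi_k$, which is the multiplier $1/\pi_k$. We show that its loss is zero.

If $k\ge2$, the test failed at $k-1$. Thus
$$B_t/n>u_{k-1}+n^{-1/4}\ge c_{k-1}+n^{-1/4}\ge A_{k-1}+1/n .$$
By (1), the slopes on $(B_t-1,B_t)$ are at most $b=1/\pi_k$. For $k=1$ this is automatic.

Suppose some price above $\pi_k$ has positive probability, and let $\pi_l$ be the least one. Then $k<I$, so the test succeeded at $k$. Since $c_l\ge c_k+\nu$,
$$B_t/n\le c_k+\nu/2+n^{-1/4}\le c_l-\nu/2+n^{-1/4}\le A_l .$$
By (1), the slopes are at least $a=1/\pi_l$. If there is no such price, take $a=0$; the bid then wins almost surely.

In both cases, almost surely a won item has $R_t\ge b$ and a lost item has $R_t\le a$. Lemma 3.1 gives $\ell_t=0$. ∎

## C Analysis of Algorithm 2

The learning stage lasts at most $\sum_{j\le J}4KL/d_j^2\le6T/K$ rounds, each with outlay at most $2$. For large $K_0$ it therefore ends before $T/2$, and the budget surely stays above $2$ during it.

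### The good event

Let $\mathcal E$ be the event on which the following hold.

- **(E1)** Each $\hat s_j$ is a $d_j$-sketch.
- **(E2)** For all $t$ and all positive $\mu\in\mathcal G$, the sum $\sum_{i>t}p_i\mathbf 1\{R_i\ge\mu\}$ is within $2\sqrt{(T-t)L}$ of $(T-t)S(\mu)$.
- **(E3)** Over any $k$ consecutive rounds, the total outlay is within $4\sqrt{kL}$ of the sum of its one-step conditional means.

For (E1), use Hoeffding's inequality for $\hat s_0$ and Proposition 4.2 for the other sketches. For (E2) use Hoeffding's inequality, and for (E3) the Azuma–Hoeffding inequality. Union bounds give $\mathbb P(\mathcal E^c)=O(1/T)$. The algorithm's rewards are nonnegative and $H_1\le T$, so $\mathcal E^c$ contributes $O(1)$ to the regret.

Call a bracket *valid* if the hypotheses of Theorem 4.1 hold for it.

**Lemma C.1 (Pacing).** On $\mathcal E$, consider the first $k$ rounds of a call to Pace with a valid bracket, and suppose each starts with budget at least $2$. Their total outlay is within $\frac54wk+6\sqrt{kL}$ of $kx$. The same holds for $k$ probing rounds.

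*Proof.* If $b-a>h$, the multiplier lies in $[a+h,b-h]$. The claim then follows from item 2 of Theorem 4.1 and (E3).

If $b-a=h$, let $Z_i$ be the outlay of the first $i$ rounds minus $ix$. Suppose $Z_k>0$, and let $i<k$ be the last index with $Z_i\le0$. Then $Z_{i+1}\le2$. Rounds $i+2,\dots,k$ play $b$, whose mean outlay is below $x$. So (E3) gives $Z_k\le2+4\sqrt{kL}$.

Suppose instead $Z_k\le0$. Start from the index just after the last positive value of $Z$, or from $0$ if there is none. There $Z\ge-2$, and all later rounds play $a$, whose mean outlay exceeds $x$. So $Z_k\ge-2-4\sqrt{kL}$. ∎

**Lemma C.2 (The bracket contains the hindsight slopes).** On $\mathcal E$, consider a round with a valid bracket and $n=T-t+1$ rounds left. Suppose
$$|B_t/n-x|\le w/2\qquad\text{and}\qquad w\ge16\sqrt{L/n}.\tag{3}$$
Then $B_t\ge2$, and the slopes of $H_{t+1}$ on $(B_t-2,B_t)$ lie in $[a,b]$.

*Proof.* By (E2) and item 1 of Theorem 4.1,
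$$\sum_{i>t}p_i\mathbf 1\{R_i\ge b\}\le n\big(x-\tfrac34w\big)+2\sqrt{nL}\le B_t-\tfrac{nw}4+2\sqrt{nL}\le B_t-2 .$$
If $a>0$, then similarly
$$\sum_{i>t}p_i\mathbf 1\{R_i\ge a\}\ge n\big(x+\tfrac34w\big)-1-2\sqrt{nL}\ge B_t.$$
Now apply (1). If $a=0$, use that the slopes are nonnegative. ∎

### Condition (3) holds throughout

We work on $\mathcal E$.

*Learning stage.* All brackets are valid by (E1). By Lemma C.1, the cumulative outlay differs from $\rho$ times the elapsed time by at most
$$n(d_0)+\sum_{j=1}^JO(KL/d_j)=O(KL/d_*)=O(d_*T/K).$$
The implied constants are absolute; we used $d_*\le\rho^2$, which holds for large $T$. At least $T/2$ rounds remain. So for large $K_0$ we have $|B_t/n-\rho|\le d_*/2$ throughout the stage and at its end. Every width used is at least $d_*=K\sqrt{L/T}$, and (3) follows.

*Spending stage.* We show by induction that $|x-\rho|\le6w$ at the start of every block. For the first block, this follows from $|x-\rho|\le d_*/2\le w$.

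Given this bound, the bracket is valid, because $|x-\rho|+w\le7w\le0.7\,d_j$ and $w>d_j/20$. After $k\le N/10$ rounds of the block, Lemma C.1 gives
$$\Big|\frac{B_t}{N-k}-x\Big|\le\frac{wN/8+6\sqrt{NL}}{0.9N}\le\frac w5 .$$
Also $w=K\sqrt{L/N}\ge16\sqrt{L/(N-k)}$, so (3) holds. The budget hypothesis of Lemma C.1 is supplied round by round by Lemma C.2.

A block is run only if $N\ge400K^2L/\rho^2$, so its length is at least $N/11$. The next block therefore has width $w'\ge1.04\,w$. Its target satisfies $|x'-\rho|\le6.2\,w\le6w'$, which closes the induction.

### Summing the losses

The first $n(d_0)$ rounds lose $O(L)$ in total. Indeed, in these rounds $B_t\ge\rho T-n(d_0)$. By (E2), $S(\bar\lambda)\le\rho/2$ and (1), the relevant slopes are at most $\bar\lambda$, so each round loses $O(1)$. The $O(L)$ rounds after bidding stops lose at most their number.

In every other round, Lemmas 3.1 and C.2 bound $\ell_t$ on $\mathcal E$ by a nonnegative variable $Y_t$. Theorem 4.1 bounds the mean of $Y_t$ given the past, whenever the bracket is valid. With $d$ the scale of the sketch in use, we obtain:

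| Round | $Y_t$ | Conditional mean at most |
|---|---|---|
| Pace, $b-a>h$ | $p_t\psi_{a,b}(R_t)$ | $\omega(d)+h$ |
| Pace, $b-a=h$ | $3h$ | $3h$ |
| Probe | $h+\bar\lambda\,p_t\mathbf 1\{a+h\le R_t<b-h\}$ | $h+2\bar\lambda d$ |

The second row includes the write-off when $a=0$, which removes at most $2$ units of budget at slope at most $h$.

Validity of the current bracket is determined by the past and is implied by $\mathcal E$. We may therefore bound $\ell_t\mathbf 1_{\mathcal E}$ by $Y_t\mathbf 1\{\text{valid}\}$ and condition on the past.

The terms in $h$ sum to $O(1)$. Each call to Refine loses $O(m(d_j)\bar\lambda d_j)=O(L)$ by probing, and there are $J=O(L)$ calls.

Finally, Pace uses $\hat s_j$ for $O(L/d_j^2)$ rounds. In the learning stage this follows from the definition of $n(\cdot)$. In the spending stage, $d_j<20w$ forces $N<400K^2L/d_j^2$. Altogether,
$$\mathrm{Regret}\le O(L^2)+O(L)\sum_{j\le J}\frac{\omega(d_j)}{d_j^2}.\qquad∎$$

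## D Analysis of the lower bounds

Put $a=\lambda(\rho+d)$ and $b=\lambda(\rho-d)\le2/\rho$. We may assume $a<b$, since otherwise $\omega(d)=0$. Call an item *high* if $R\ge b$, *low* if $R\le a$, and *middle* otherwise. The definition of $\lambda$ gives
$$\rho-d\le S(b)\le\mathbb E[p\,\mathbf 1\{R>a\}]\le\rho+d .\tag{4}$$
Hence $\mathbb E[p\,\mathbf 1\{\text{middle}\}]\le2d$ and $\mathbb P(\text{low})\ge\eta-d\ge\eta/2$.

### D.1 Proof of Theorem 5.3

*The two laws.* Let $\varepsilon=8d/(\rho\,\mathbb P(\text{low}))$, so that $8d\le\varepsilon\le16d/(\rho\eta)\le1/2$. Let $F_\pm$ have density
$$1\pm\varepsilon\big(\mathbf 1\{R>a\}-\mathbb P(R>a)\big)$$
with respect to $F$. On $\{R>a\}$ this density equals $1\pm8d/\rho$. By (4),
$$\mathbb E_+[p\,\mathbf 1\{R\ge b\}]\ge\rho+3d,\qquad \mathbb E_-[p\,\mathbf 1\{R>a\}]\le\rho-3d .$$
By Hoeffding's inequality, each of the following holds with probability at least $1-T^{-2}$:
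$$\text{under }F_+:\ \sum_tp_t\mathbf 1\{R_t\ge b\}\ge B+2dT,\qquad\text{under }F_-:\ \sum_tp_t\mathbf 1\{R_t>a\}\le B-2dT.\tag{5}$$

Fix an algorithm with decisions $y_t$, and let $n=\lfloor1/(4\varepsilon^2)\rfloor\le T/256$. Define
$$U_t=\sum_{i\le t}y_ip_i\mathbf 1\{R_i<b\},\qquad W_t=\sum_{i\le t}(1-y_i)p_i\mathbf 1\{R_i>a\}.$$
Let $\tau$ be the first time at which $\max\{U_t,W_t\}\ge dT$, capped at $n$. Then $U_\tau,W_\tau\le dT+1\le2dT$. Put
$$G_+=\sum_{t\le\tau}y_tp_t(b-R_t)^+,\qquad G_-=\sum_{t\le\tau}(1-y_t)p_t(R_t-a)^+ .$$

We construct two online policies that simulate the algorithm and modify its purchases. They see prices before deciding. By Section 3.1, their values are still at most $V^\star$.

*Improvement under $F_+$.* Up to time $\tau$, skip the algorithm's purchases with $R<b$, and keep the savings $U_\tau$ in a reserve. After $\tau$, copy the algorithm. In addition, buy each high item that it refuses, if the reserve can pay for it. This policy always respects the budget.

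The algorithm spends at most $B-U_\tau$ on high items. On the event in (5), it therefore refuses high items of total price at least $2dT+U_\tau$. At most $W_\tau\le2dT$ of this occurs by time $\tau$. So the new policy spends at least $U_\tau-1$ of its reserve, at return at least $b$. Its gain over the algorithm is at least $G_+-b$.

*Improvement under $F_-$.* Up to time $\tau$, also buy the items with $R>a$ that the algorithm refuses. This costs $W_\tau$. After $\tau$, copy the algorithm, but skip its low purchases until the skipped total reaches $W_\tau$. Stop buying if a planned purchase is unaffordable.

On the event in (5), every planned purchase is affordable. If the skipped total reaches $W_\tau$, the planned spend is at most the algorithm's. Otherwise, the only low items bought are those up to time $\tau$, and the planned spend is at most $(B-2dT)+U_\tau\le B$. The skipped items have total price at most $W_\tau+1$ and return at most $a$. So the gain is at least $G_--a$.

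All these quantities are $O(T)$ in absolute value, so failure of (5) costs $O(1)$. We conclude that
$$\mathrm{Regret}^{\rm on}(F_\pm)\ge\mathbb E_\pm G_\pm-C .\tag{6}$$

*One of the gains is large.* Let $Y=\sum_{t\le n}p_t\psi_{a,b}(R_t)$, and let $M$ be the total price of the middle items among the first $n$. We claim that $G_++G_-\ge Y$ whenever $M\le dT/2$.

If $\tau=n$, each middle item contributes at least $p_t\psi_{a,b}(R_t)$, to $G_+$ if bought and to $G_-$ if refused. If $\tau<n$, then by time $\tau$ the low purchases or the high refusals have total price at least $dT/2$. In that case $G_++G_-\ge(b-a)dT/2\ge(b-a)M\ge Y$.

We may assume $n\omega(d)\ge32$, since otherwise the theorem is trivial. Under $F_+$, the variable $Y$ is a sum of i.i.d. terms in $[0,1]$, and its mean is at least $n\omega(d)$. By Chebyshev's inequality, $\mathbb P_+(Y<n\omega(d)/2)\le1/8$. Also $\mathbb E_+M\le3nd$, so $\mathbb P_+(M>dT/2)\le1/8$. Hence
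$$\mathbb P_+\big(G_++G_-\ge n\omega(d)/2\big)\ge3/4 .$$

Both $G_+$ and $G_-$ depend only on the first $n$ items and the algorithm's random seed. We have $\mathrm{KL}(F_+\|F_-)\le\chi^2(F_+\|F_-)\le2\varepsilon^2$. By Pinsker's inequality, the two laws of these data are at total variation distance at most $\varepsilon\sqrt n\le1/2$. Therefore
$$\mathbb P_+\big(G_+\ge n\omega(d)/4\big)+\mathbb P_-\big(G_-\ge n\omega(d)/4\big)\ge1/4,$$
and so $\mathbb E_+G_++\mathbb E_-G_-\ge n\omega(d)/16$. Since $n\ge1/(8\varepsilon^2)\ge c/d^2$, the theorem follows from (6). ∎

### D.2 Proof of Theorem 5.4

By enlarging $C$, we may assume that $d$ is small and $T$ is large.

Consider any event $A$ with $\{R\ge b\}\subseteq A\subseteq\{R>a\}$. By (4), the variable $p\mathbf 1_A$ has mean in $[\rho-d,\rho+d]$, and it vanishes with probability at least $\eta/2$. Its variance is therefore at least $\sigma^2:=\rho^2\eta/8$. So the Berry–Esseen theorem applies uniformly to sums of such variables.

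Let $\Lambda\ge0$ be an optimal dual multiplier of the hindsight program with budget $B$. Then $H_1(B)=\Lambda B+\sum_tp_t(R_t-\Lambda)^+$. For any policy, it follows that
$$H_1(B)-\sum_ty_tp_tR_t=\Lambda\Big(B-\sum_ty_tp_t\Big)+\sum_tp_t\big[(1-y_t)(R_t-\Lambda)^++y_t(\Lambda-R_t)^+\big].\tag{7}$$
All terms on the right are nonnegative. Optimality of $\Lambda$ also gives
$$\sum_tp_t\mathbf 1\{R_t>\Lambda\}\le B,\qquad\text{and}\qquad\sum_tp_t\mathbf 1\{R_t\ge\Lambda\}\ge B\ \text{ if }\Lambda>0.\tag{8}$$

Let $g$ be the supremum of all $g'>0$ such that $\mathbb E[p\,\mathbf 1\{a+g'\le R\le b-g'\}]\ge10/\sqrt T$, with $g=0$ if there is none. A positive supremum is attained, by left-continuity. Put $a'=a+g$ and $b'=b-g$. Then
$$\mathbb E[p\,\mathbf 1\{a'<R<b'\}]\le10/\sqrt T\qquad\text{and}\qquad\omega(d)\le2dg+\Psi(a',b').$$
Since $d^2\ge1/T$, we get $\omega(d)/d^2\le2g/d+T\Psi(a',b')$. It suffices to match each of these two terms at some rate in $[\rho-d,\rho+d]$.

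*The term $g/d$.* Suppose $g>0$. Let $\rho'$ be the average of $\mathbb E[p\,\mathbf 1\{R>b'\}]$ and $S(a')$, and take $B=\rho'T$. These two means lie in $[\rho-d,\rho+d]$ and differ by at least $10/\sqrt T$. By Hoeffding's inequality and (8), $\Lambda\in[a',b']$ with probability at least $0.99$.

On that event, (7) is at least $gQ$. Here $Q$ is the sum of the unspent budget, the total price of high items refused, and the total price of low items bought.

Consider the last $n=\lfloor(\sigma/(32d))^2\rfloor\le T$ rounds. Let $B'$ be the budget when they begin. Let $X$ and $M$ be the total prices of their high and middle items. Then
$$Q\ge\max\{X-B',\ B'-X-M\}\ge|X-B'|-M .$$
The variable $X$ is independent of $B'$. So Berry–Esseen gives $|X-B'|\ge\sigma\sqrt n/2$ with probability at least $1/2$. By Markov's inequality, $M\le8dn\le\sigma\sqrt n/4$ with probability at least $3/4$.

Thus, with probability at least $1/5$, every policy loses at least $g\sigma\sqrt n/4$. This gives $\mathrm{Gap}\ge cg/d$.

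*The term $T\Psi(a',b')$.* Let $n=\lfloor T/2\rfloor$. We may assume $n\Psi(a',b')\ge32$, so in particular $a'<b'$. Take $\rho'=S(b')\in[\rho-d,\rho+d]$ and $B=\rho'T$.

By the inequalities of Hoeffding and Chebyshev, the first $n$ rounds have both of the following properties with probability at least $1/2$:

- the sums of $p\,\mathbf 1\{R\ge b'\}$ and of $p\,\mathbf 1\{R>a'\}$ are within $\sqrt T$ of their means;
- $\sum_{t\le n}p_t\psi_{a',b'}(R_t)\ge n\Psi(a',b')/2$.

Condition on such a history, including the policy's decisions. Over the full horizon, the unconditional means of the two sums are $B$ and at most $B+10\sqrt T$. By Berry–Esseen for the remaining rounds, each of the events
$$\sum_{t\le T}p_t\mathbf 1\{R_t\ge b'\}>B\qquad\text{and}\qquad\sum_{t\le T}p_t\mathbf 1\{R_t>a'\}<B$$
has conditional probability at least $c$. By (8), the first forces $\Lambda\ge b'$ and the second forces $\Lambda\le a'$.

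Take a round $t\le n$ with $a'<R_t<b'$. If its item was bought, it contributes at least $p_t(b'-R_t)$ to (7) on the first event. If it was refused, it contributes at least $p_t(R_t-a')$ on the second. In either case, its conditional expected contribution is at least $c\,p_t\psi_{a',b'}(R_t)$. Summing over $t\le n$ gives $\mathrm{Gap}\ge c\,n\Psi(a',b')/4$. ∎
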